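\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\pd{{\bf PD}}
\def\cA{\mathcal A}
\def\cF{\mathcal F}
\def\cH{\mathcal H}
\def\cI{\mathcal I}
\def\cJ{\mathcal J}
\def\cK{\mathcal K}
\def\cL{\mathcal L}
\def\cM{\mathcal M}
\def\cN{\mathcal N}
\def\cP{\mathcal P}
\def\cW{\mathcal W}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Sampling Formulas for Tensor Product Kernels\\ in a Prescribed Semigroup of Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iske and Ohlsen showed that Cartesian products of determining sequences are determining
for tensor product kernels. Hence the set of dimensions $d$ in which the $d$-th tensor power of a kernel
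has a stable, non-redundant sampling formula on its whole reproducing kernel Hilbert space
is closed under addition. We prove that there is no other restriction.
Every set of positive integers that is closed under addition occurs,
for a smooth positive definite kernel on the line with $K(x,x)=1$.
For instance, such formulas can exist exactly in the even dimensions,
or in all dimensions except $1,2,4$ and $7$.
In the excluded dimensions, an index with values in a finite cyclic group
rules out every irregular choice of sampling points.
\end{abstract}

%--------------------------------------------------------------------
\section{Introduction}
%--------------------------------------------------------------------
Shannon's theorem~\cite{Shannon} recovers a band-limited function stably from samples
of which none can be omitted. In a reproducing kernel Hilbert space (RKHS), cf.~\cite{Aronszajn},
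a formula of this kind amounts to a Riesz basis of kernel functions.
Its existence is a delicate matter. Such bases exist when the spectrum is a finite union of
intervals~\cite{KN}, but not for every bounded spectrum~\cite{KNO}, nor for disks and
triangles~\cite{OC,Wan}. Moreover, a frame need not contain a Riesz basis~\cite{CC,Seip}.

Iske and Ohlsen~\cite{IO} studied sampling formulas
\begin{equation}
\label{eq:st}
   f=\sum_{x\in X} f(x)\,L_x
\end{equation}
for general positive definite kernels $K$. For a {\em determining} sequence $X$,
their formula holds on the closed span $\cH_{K,X}$ of the kernel functions at $X$.
They pass to high dimensions by proving that products of determining sequences are determining
for the tensor product kernel (see also~\cite{Bourouihiya}).

\medskip
We determine how far this passage between dimensions can be improved, when~\eqref{eq:st} is to hold
on the {\em whole} RKHS. For a kernel $K$ on $\R$, let $S(K)$ be the set of all $d\in\N$
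for which this can be achieved for the tensor power $K^{\otimes d}$, by some determining sequence in $\R^d$.
The product theorem of~\cite{IO} gives
$$
   S(K)+S(K)\subset S(K).
$$
Our main result, Theorem~\ref{thm:main}, is the converse: {\em every set $S\subset\N$ with $S+S\subset S$
equals $S(K)$ for a smooth positive definite kernel with $K(x,x)=1$.}
In particular, a sampling formula can exist in dimension $d$ and be impossible in dimension $d+1$.
This happens although, for our kernels, the redundant samples on $\Z^d$ are stable in every dimension.

\medskip
The closest earlier work asks whether a basis on a product forces a basis on a factor.
For orthogonal bases of exponentials, this is true for cylinders, by Greenfeld and Lev~\cite{GL},
and false in general, by Somlai~\cite{Somlai}.
For Riesz bases of exponentials, Chen and Zheng~\cite{CZ} prove it for several classes of cylinders,
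and the non-existence results of Wan~\cite{Wan} persist under products.
None of these results gives a kernel for which a basis exists for one power and is lost for a higher one.
They concern translation invariant kernels, whereas we work in the full class of kernels of~\cite{IO}.

\medskip
The idea is to let kernel functions carry charges in a ring $\Z_q$.
Most of them are neutral, and the others have one of the charges $\sigma_1,\ldots,\sigma_k$.
Charges multiply under tensor products. A Riesz basis must have total charge $1$,
and it can use each charged product only once.
Several ingredients are borrowed. Vectors spread evenly over many coordinates are the source of the
examples of Casazza and Christensen~\cite{CC}. Comparing projections in a limit model is also the method
of~\cite{CZ}, where the invariant is a real-valued trace. Our invariant is a torsion class in
$K$-theory~\cite{Blackadar}. To produce bases we adapt Higman's linearisation trick~\cite{Higman}.

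\medskip
Section~\ref{sec:semi} encodes a semigroup by a congruence.
Section~\ref{sec:alg} turns solutions of the congruence into bases of modules over an algebra of shifts.
In Section~\ref{sec:kernel} we construct the kernel and its sampling formulas,
and in Section~\ref{sec:index} we exclude all other dimensions.

%--------------------------------------------------------------------
\section{Complete Determining Sequences and Semigroups}
\label{sec:semi}
%--------------------------------------------------------------------
We write $\N=\{1,2,\ldots\}$, $[d]=\{1,\ldots,d\}$ and $\Z_q=\Z/q\Z$.
As in~\cite{IO}, $K\in\pd(\R^d)$ means that $K$ is real, continuous and symmetric,
and that its kernel matrix at any finite set of distinct points is strictly positive definite.
Its RKHS is denoted by $\cH_K$, and $K_x=K(x,\cdot)$.

\begin{definition}
A sequence $X$ of distinct points is {\em determining} in $\cH_K$,
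if $(K_x)_{x\in X}$ is a Riesz basis of its closed span $\cH_{K,X}$.
We call $X$ {\em complete}, if $\cH_{K,X}=\cH_K$.
\end{definition}

The first notion is that of~\cite[Definition~4.1]{IO}, where it is expressed by the boundedness
and invertibility of the kernel matrix on $\ell_2$. The functions $L_x$ in~\eqref{eq:st}
form the dual Riesz basis.
For $K\in\pd(\R)$, the kernel
$$
   K^{\otimes d}(x,y)=K(x_1,y_1)\cdots K(x_d,y_d)
$$
belongs to $\pd(\R^d)$, and its RKHS is $\cH_K^{\otimes d}$, see~\cite{AEI,IO}. We let
$$
   S(K)=\{d\in\N \,:\, \cH_K^{\otimes d} \mbox{ has a complete determining sequence in } \R^d\}.
$$

\begin{lemma}
\label{lem:add}
For any $K\in\pd(\R)$, the set $S(K)$ is closed under addition.
\end{lemma}

\begin{proof}
If $X\subset\R^d$ and $X'\subset\R^{d'}$ are determining, then so is $X\times X'$,
by~\cite[Theorem~5.3]{IO}. Its closed span is the tensor product of the two closed spans.
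\end{proof}

For residues $\sigma_j$ and a tuple $b=(b_1,\ldots,b_d)$ of indices,
we abbreviate $\sigma_b=\sigma_{b_1}\cdots\sigma_{b_d}$.

\begin{lemma}
\label{lem:arith}
Let $S\subset\N$ be closed under addition. Then there are $q\ge2$ and
$\sigma_1,\ldots,\sigma_k\in\Z_q$, such that $d\in S$ if and only if
\begin{equation}
\label{eq:cong}
   \sum_{b\in B}\sigma_b=1 \quad\mbox{ in } \Z_q
\end{equation}
for some subset $B\subset[k]^d$.
\end{lemma}

\begin{proof}
If $S$ is empty, take $q=2$, $k=1$ and $\sigma_1=0$.
Otherwise, $S$ has finitely many generators $d_1,\ldots,d_m$.
If $e$ is their greatest common divisor, then $F=e\N\setminus S$ is finite.
Consider the Laurent monomials
$$
   \tau_{2l-1}=t_l,\qquad \tau_{2l}=t_l^{1-d_l}\qquad\mbox{ for } l\in[m].
$$
A product in which $\tau_{2l}$ occurs $n_l$ times equals $1$ exactly when
$\tau_{2l-1}$ occurs $(d_l-1)n_l$ times, for each $l$. It then has $\sum_l n_ld_l$ factors.
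So $\tau_b=1$ for some $b\in[2m]^d$ if and only if $d\in S$.

Hence the finitely many Laurent polynomials $\sum_{b\in B}\tau_b-1$, with $d\in F$ and $B\subset[2m]^d$,
are non-zero. Substitute positive integers $t_l$ at which none of them vanishes.
Choose a prime $\ell>2^e$ that divides neither the $t_l$ nor the numerators of these values.
In $\Z_q=\Z_{2^e-1}\times\Z_\ell$ we let $k=2m+1$,
$$
   \sigma_j=(0,\tau_j)\quad\mbox{ for } j\le 2m, \qquad\mbox{ and }\qquad \sigma_k=(2,0).
$$
For $d\in S$, choose $b$ with $\tau_b=1$. Then $B=\{b,(k,\ldots,k)\}$ satisfies~\eqref{eq:cong}.
Conversely, assume~\eqref{eq:cong}. The first coordinate of the sum is $0$ or $2^d$,
and so $e$ divides $d$. The second coordinate shows that $d\notin F$.
\end{proof}

For example, $q=3$, $k=1$ and $\sigma_1=-1$ encode the even numbers.
From now on we fix $S$, $q$ and $\sigma_1,\ldots,\sigma_k$ as in Lemma~\ref{lem:arith}.
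We also let $\sigma_0=1$, and we fix an integer $h\ge0$ satisfying
\begin{equation}
\label{eq:h}
   \sigma_1+\cdots+\sigma_k+h\sigma_0=1 \quad\mbox{ in }\Z_q.
\end{equation}

%--------------------------------------------------------------------
\section{Shift Algebras, their Modules, and Product Bases}
\label{sec:alg}
%--------------------------------------------------------------------
For $0\le j\le k$, let $m_j\in\{0,\ldots,q-1\}$ represent $-\sigma_j$. In particular, $m_0=q-1$. Let
$$
   A=\{(j,u,n)\,:\,0\le j\le k,\ 0\le u\le m_j,\ n\ge0\}\cup\{*\}.
$$
The {\em type} of $(j,u,n)$ is $j$ if $u=0$, and it is $0$ if $u>0$. The point $*$ has no type.
On $G=\ell_2(A)$, with unit vectors $g_a$ and matrix units $E_{aa'}$,
let $V_j$ be the isometry that maps $g_{(j,u,n)}$ to $g_{(j,u,n+1)}$, for all $u$ and $n$,
and fixes the other unit vectors. Thus $V_j$ shifts $1+m_j$ half-lines at once, and
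\begin{equation}
\label{eq:defect}
   1-V_jV_j^*=\sum_{u=0}^{m_j}E_{(j,u,0),(j,u,0)}.
\end{equation}

Let $I$ be the real $*$-algebra generated by all $V_j-1$ and all $E_{aa'}$ with $a,a'$ of the same type,
and let $R=\R1+I$. The elements of $I$ annihilate $g_*$ and preserve finite supports.
We write $a(j)=(j,0,0)$ and $s_j=E_{a(j),a(j)}$.
The $C^*$-algebra generated by $I$ on the complexification of $G$ is denoted by $\cI$.

\medskip
Besides the six-term exact sequence, we use three standard facts from~\cite{Blackadar}
on separable $C^*$-algebras $\mathcal B$ and $\mathcal B'$.
\begin{itemize}
\item[(K1)]
If $\pi$ is an idempotent $*$-endomorphism of $\mathcal B$,
then $K_0(\ker\pi)\to K_0(\mathcal B)$ is injective (split exactness).
\item[(K2)]
If $\cK$ denotes the compact operators on a separable Hilbert space and $e\in\cK$ is a projection of rank one,
then $x\mapsto e\otimes x$ induces an isomorphism $K_0(\mathcal B)\to K_0(\cK\otimes\mathcal B)$.
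\item[(K3)]
If $\mathcal B$ is of type I, then the external product
$K_0(\mathcal B)\otimes K_0(\mathcal B')\to K_0(\mathcal B\otimes\mathcal B')$
is an isomorphism onto a direct summand
(the K\"unneth theorem, see~\cite{Schochet} and~\cite[Theorem~23.1.3]{Blackadar}).
\end{itemize}

\begin{lemma}
\label{lem:K}
Let $n_b$, for $b\in\{0,\ldots,k\}^d$, be integers with
$\sum_b n_b[s_{b_1}\otimes\cdots\otimes s_{b_d}]=0$ in $K_0(\cI^{\otimes d})$.
Then $\sum_b n_b\sigma_b=0$ in $\Z_q$.
\end{lemma}

\begin{proof}
All generators preserve types. So the ideal $\cI_0$ of compact operators in $\cI$ is a direct sum of
$k+1$ copies of $\cK$, one for each type, and $K_0(\cI_0)$ is free with basis $[s_0],\ldots,[s_k]$.
The operators $V_j-1$ act on mutually orthogonal subspaces, and each $V_j$ is unitary modulo $\cI_0$,
with the unit circle $\mathbb T$ as its essential spectrum.
Hence $\cI/\cI_0\cong C_0(\mathbb T\setminus\{1\})^{k+1}$, and $\cI$ is of type I.
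The quotient has $K_0=0$, and its $K_1$ is generated by the classes of the $V_j$.
By~\eqref{eq:defect}, the index map sends these to $-([s_j]+m_j[s_0])$.
The six-term sequence now gives $K_0(\cI)\cong\Z_q$, with $[s_j]\mapsto\sigma_j$.

Split injections remain split after tensoring with an abelian group.
By (K3) and induction, $K_0(\cI)^{\otimes d}$ therefore embeds in $K_0(\cI^{\otimes d})$.
Finally, multiplication identifies $\Z_q^{\otimes d}$ with $\Z_q$.
\end{proof}

Lemma~\ref{lem:K} will serve to exclude bases. To construct them, we use the right $R$-modules
$$
   \cP_t=s_1R\oplus\cdots\oplus s_kR\oplus(s_0R)^h\oplus R^t\qquad\mbox{ for } t\ge0.
$$
In the rest of this section, tensor products are algebraic and taken over $\R$,
and $R_d=R^{\otimes d}$. For $B\subset[k]^d$, the module
$$
   \Sigma_B=\bigoplus_{b\in B}s_{b_1}R\otimes\cdots\otimes s_{b_d}R
$$
is a direct summand of the $R_d$-module $\cP_t^{\otimes d}$.

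\begin{lemma}
\label{lem:free}
Let $B\subset[k]^d$ satisfy~\eqref{eq:cong}. If $t$ is a sufficiently large multiple of $q$,
then $\cP_t^{\otimes d}/\Sigma_B$ is free over $R_d$,
and $(\cP_t^{\otimes j})^q$ is free over $R_j$ for $1\le j<d$.
\end{lemma}

\begin{proof}
We compute in the Grothendieck groups of finitely generated projective modules.
There, $[\cN]=0$ means that $\cN\oplus R_j^n\cong R_j^n$ for all large $n$.
By~\eqref{eq:defect}, we have $R\cong R\oplus s_jR\oplus(s_0R)^{m_j}$.
Together with~\eqref{eq:h}, this gives
$$
   q[s_0R]=0,\qquad [s_jR]=\sigma_j[s_0R],\qquad [\cP_0]=[s_0R].
$$
By multilinearity and~\eqref{eq:cong}, the module $\cP_0^{\otimes d}/\Sigma_B$ has class zero.
So has the sum of $q$ copies of any tensor product of at most $d$ factors $\cP_0$ and $R$
in which $\cP_0$ occurs. This is a finite list of modules, independent of $t$.

Now expand $\cP_t=\cP_0\oplus R^t$. If $q$ divides $t$, then each module in the statement is a direct sum
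of a free module of rank at least $t$ and of modules from the list.
For large $t$, the free module absorbs these one after another.
\end{proof}

Kernel functions of $K^{\otimes d}$ are elementary tensors, and so we need a basis of that form.

\begin{theorem}
\label{thm:basis}
Let $B\subset[k]^d$ satisfy~\eqref{eq:cong}. If $t$ is a sufficiently large multiple of $q$,
then $\cP_t^{\otimes d}/\Sigma_B$ has a finite $R_d$-basis represented by elementary tensors
$w_1\otimes\cdots\otimes w_d$, with $w_i\in\cP_t$.
\end{theorem}

\begin{proof}
Fix $\cP=\cP_{t_0}$ as in Lemma~\ref{lem:free}, and write $\cP_t=\cP\oplus R^M$, where $q$ divides $M$.
We index the standard basis $(\varepsilon_\beta)$ of $R^M$ by $\Z_M$.
For a tuple $\beta$, we let $\varepsilon_\beta$ be the corresponding tensor product. Then
$$
   \cP_t^{\otimes d}/\Sigma_B=\bigoplus_{J\subset[d]}\cM_J,
$$
where $\cM_{[d]}=\cP^{\otimes d}/\Sigma_B$, and where otherwise $\cM_J$ has the factor $\cP$ at the positions
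in $J$ and the factor $R^M$ at the positions in $J^c$.
The module $\cM_\emptyset$ has the basis $\varepsilon_\beta$, $\beta\in\Z_M^d$.

For $\emptyset\ne J\ne[d]$, partition $\Z_M^{J^c}$ into segments $L$ of $q$ consecutive points
parallel to one axis. This splits $\cM_J$ into {\em pieces}, each isomorphic to
$(\cP^{\otimes J})^q\otimes R^{\otimes J^c}$.
We regard $\cM_{[d]}$ as a single piece, where $L$ consists of the empty tuple.
By Lemma~\ref{lem:free}, there is an $N$, independent of $M$, such that every piece has a basis
of at most $N$ elements of the form
$$
   y_l=\sum_{\beta\in L}\sum_{m=1}^N u_{l,m,\beta}\otimes\varepsilon_\beta ,
$$
with elementary tensors $u_{l,m,\beta}\in\cP^{\otimes J}$, possibly zero.

Next we assign a basis element of $\cM_\emptyset$ to each of these summands.
Number the triples $(J,l,m)$ by distinct integers $0\le\iota(J,l,m)<2^dN^2$, and assume $M\ge q2^dN^2$.
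For a given piece, let $\alpha_{l,m}\in\Z_M^J$ vanish outside the position $\min J$.
Choose its remaining entry so that the coordinate sums of the points
$(\alpha_{l,m},\beta)\in\Z_M^d$, $\beta\in L$, lie in $q\,\iota(J,l,m)+\{0,\ldots,q-1\}$.
The coordinate sum of such a point determines $(J,l,m)$, and its coordinates in $J^c$ then determine
$\beta$ and the piece. So all the assigned points are distinct.

For a piece $\cN$, let $\cN^+$ be the direct sum of $\cN$ and the free module on its assigned
elements $\varepsilon_{(\alpha_{l,m},\beta)}$. A basis of $\cN^+$ is given by the $y_l$ together with
$$
   z'_{l,m,\beta}=(\varepsilon_{\alpha_{l,m}}+u_{l,m,\beta})\otimes\varepsilon_\beta .
$$
In this basis we may replace $y_l$ by
$$
   z_l=\sum_{m,\beta}z'_{l,m,\beta}-y_l
      =\Big(\sum_m\varepsilon_{\alpha_{l,m}}\Big)\otimes\Big(\sum_{\beta\in L}\varepsilon_\beta\Big).
$$
This tensor is elementary, because in each of the two sums at most one coordinate varies.
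The elements $z_l$ and $z'_{l,m,\beta}$ of all pieces, together with the unassigned basis elements
of $\cM_\emptyset$, form a basis of $\cP_t^{\otimes d}/\Sigma_B$.

Finally, write $\alpha_{l,m}=(\alpha_i)_{i\in J}$ and $u_{l,m,\beta}=\bigotimes_{i\in J}u_i$,
and replace $z'_{l,m,\beta}$ by the elementary tensor
$$
   \Big(\bigotimes_{i\in J}(\varepsilon_{\alpha_i}+u_i)\Big)\otimes\varepsilon_\beta .
$$
The difference lies in the sum of the $\cM_{J'}$ with $\emptyset\ne J'\subsetneq J$.
If the basis is ordered by $|J|$, then this change is triangular with unit diagonal.
So the new family is again a basis.
\end{proof}

%--------------------------------------------------------------------
\section{Sampling Formulas in the Prescribed Dimensions}
\label{sec:kernel}
%--------------------------------------------------------------------
For each $d$ in a finite generating set of $S$, choose a solution $B$ of~\eqref{eq:cong}.
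Fix one $t\ge1$ for which Theorem~\ref{thm:basis} applies to all of them.
We regard $\cP_t$ as the module of columns $pR^\nu$, where $\nu=k+h+t$ and
$$
   p={\rm diag}(s_1,\ldots,s_k,s_0,\ldots,s_0,1,\ldots,1).
$$
Let $p_1,\ldots,p_\nu$ be the columns of $p$.
Let $\cW\subset\cP_t$ be the finite set consisting of all factors of the chosen product bases,
and of the generators $p_\nu$ and $p_j+p_\nu$, $j<\nu$, of $\cP_t$.

\medskip
We now represent $R$ so that many copies of $G$ are spread over the same coordinates.
Take disjoint sets $C_n$ with $|C_n|=n$, let $C=\bigcup_{n\ge1}C_n$,
and take finite non-empty sets $A_1\subset A_2\subset\cdots$ with union $A$.
Let $Y$ be the disjoint union of a countably infinite set $Y_0$ and the discrete cubes
$$
   Y_n=\{-1,1\}^{C_n\times A_n}\qquad\mbox{ for } n\in\N.
$$
For $(c,a)\in C_n\times A_n$, define $\varphi_{c,a}\in\ell_2(Y)$ by
$$
   \varphi_{c,a}(y)=|Y_n|^{-1/2}\,y(c,a)\quad\mbox{ for } y\in Y_n,
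$$
and by zero outside $Y_n$.
For the remaining pairs $(c,a)\in C\times A$, let the $\varphi_{c,a}$ be distinct unit vectors
$\delta_y$ with $y\in Y_0$. The whole system is orthonormal.
So the maps $U_c\colon g_a\mapsto\varphi_{c,a}$ are isometries with orthogonal ranges, and
$$
   \rho(\lambda 1+r)=\lambda 1+\sum_{c\in C}U_crU_c^*\qquad\mbox{ for }\lambda\in\R,\ r\in I,
$$
is a $*$-representation of $R$ on $\ell_2(Y)$. We apply it to matrices entrywise, and we let
$$
   H=\rho(p)\,\ell_2(Y)^\nu .
$$

\begin{definition}
A {\em node} is a pair $\xi=(w,y)$ with $w\in\cW$ and $y\in Y$,
or a pair $\xi=(p_j,c)$ with $j\in[k]$ and $c\in C$.
Its first entry is its {\em label}, and the labels $p_1,\ldots,p_k$ are {\em charged}.
We let $\psi_\xi=\delta_y$ in the first case and $\psi_\xi=\varphi_{c,a(j)}$ in the second.
For a node with label $w$, we let $v_\xi=\rho(w)\psi_\xi\in H$.
\end{definition}

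For a fixed label, the vectors $\psi_\xi$ form an orthonormal basis of $\ell_2(Y)$
or of the range of $\rho(s_j)$, respectively.

\begin{lemma}
\label{lem:frame}
The vectors $v_\xi$ form a frame of $H$, and their norms are bounded away from zero.
For each of the chosen generators $d$ of $S$, a subfamily of
$(v_{\xi_1}\otimes\cdots\otimes v_{\xi_d})$ is a Riesz basis of $H^{\otimes d}$.
\end{lemma}

\begin{proof}
Homomorphisms between direct summands of finitely generated free $R_d$-modules are given by matrices over $R_d$.
Thus $\rho^{\otimes d}$ turns them into bounded operators, and it preserves compositions.
The map $R^{\cW}\to\cP_t$ is onto, and so it has a right inverse.
Hence $(\rho(w))_{w\in\cW}$ maps $\ell_2(Y)^{\cW}$ onto $H$, which gives the frame property.

Theorem~\ref{thm:basis} gives an isomorphism $R_d^n\oplus\Sigma_B\to\cP_t^{\otimes d}$.
Its columns are tensors $w_1\otimes\cdots\otimes w_d$ with $w_i\in\cW$,
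and the tensors $p_{b_1}\otimes\cdots\otimes p_{b_d}$ with $b\in B$.
The corresponding isomorphism of Hilbert spaces maps an orthonormal basis to a subfamily of the stated form.

In particular, each $\rho(w_1)\otimes\cdots\otimes\rho(w_d)$ is bounded below, and so are its factors.
The other elements of $\cW$ have an entry $1$, and for charged labels we have $\|v_\xi\|=1$.
\end{proof}

It remains to join these vectors by a smooth curve of linearly independent unit vectors.
We identify the countable set of nodes with $\Z$. For $x\in\R$, let $\xi(x)$ be the integer with
$-1/2\le x-\xi(x)<1/2$. By the Gram--Schmidt process, $H$ has an orthonormal basis $o_0,o_1,\ldots$
in which every $v_\xi$ has a finite expansion.
Let $\hat v_\xi=\pm v_\xi/\|v_\xi\|$, with the sign chosen so that $(\hat v_\xi,o_0)\ge0$.

Let $\omega\colon\R\to[0,1]$ be smooth and $1$-periodic, with $\omega(0)=1$ and $\omega=0$ near $1/2$.
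For $0<\delta\le1/10$ and $\theta(x)=1/(2+e^x)$, we let
$$
   \tilde\gamma(x)=\omega(x)\,\hat v_{\xi(x)}+(1-\omega(x))\,o_0
        +\delta e^{-x^2}\sum_{m\ge0}\theta(x)^m o_m .
$$
The sum of the first two terms has norm in $[2^{-1/2},1]$, and the third has norm at most $2\delta e^{-x^2}$.
So $1/2\le\|\tilde\gamma\|\le2$, and $\gamma=\tilde\gamma/\|\tilde\gamma\|$ is smooth
and Lipschitz continuous on $\R$. Our kernel is
\begin{equation}
\label{eq:kernel}
   K(x,y)=(\gamma(x),\gamma(y))_H\qquad\mbox{ for } x,y\in\R.
\end{equation}

\begin{theorem}
\label{thm:exist}
For sufficiently small $\delta$, the kernel~\eqref{eq:kernel} is smooth, belongs to $\pd(\R)$
and satisfies $K(x,x)=1$. For every $d\in\N$, the functions $K^{\otimes d}_x$, $x\in\Z^d$,
form a frame of $\cH_K^{\otimes d}$.
For every $d\in S$, the lattice $\Z^d$ contains a complete determining sequence.
\end{theorem}

\begin{proof}
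Suppose that $\sum_l\lambda_l\tilde\gamma(x_l)=0$ for finitely many distinct points $x_l$.
The coefficient of $o_m$ gives $\sum_l\lambda_le^{-x_l^2}\theta(x_l)^m=0$ for all large $m$.
The numbers $\theta(x_l)$ are distinct and positive, so that all $\lambda_l$ vanish. Hence $K\in\pd(\R)$.

The synthesis operators of $(\hat v_\xi)_{\xi\in\Z}$ and $(\tilde\gamma(\xi))_{\xi\in\Z}$
differ by at most $3\delta$ in the Hilbert--Schmidt norm.
For fixed $d$, their $d$-th tensor powers thus differ by $O(\delta)$ in the operator norm.
Surjectivity and invertibility are open conditions.
For small $\delta$, the finitely many conclusions of Lemma~\ref{lem:frame} therefore hold for
$\tilde\gamma(\xi)$ in place of $v_\xi$, and then also for $\gamma(\xi)$.

In particular, $K_x\mapsto\gamma(x)$ extends to a unitary map from $\cH_K$ onto $H$.
Tensor powers of a frame are frames. The last assertion passes from the generators to all of $S$
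by taking Cartesian products, as in Lemma~\ref{lem:add}.
\end{proof}

%--------------------------------------------------------------------
\section{An Index Obstruction for Irregular Samples}
\label{sec:index}
%--------------------------------------------------------------------
Let $K$ be as in Theorem~\ref{thm:exist}, and let $X\subset\R^d$ be {\em any} complete determining sequence.
Thus the vectors $\gamma(x_1)\otimes\cdots\otimes\gamma(x_d)$, $x\in X$, form a Riesz basis of $H^{\otimes d}$.
We will derive~\eqref{eq:cong} from this. From now on all spaces are complexified.
We write $O^{(i)}$ for an operator $O$ acting in the $i$-th tensor factor.

\medskip
Since $\gamma$ is Lipschitz, the lower Riesz bound implies that $X$ is separated.
Hence we can split $X$ into finitely many classes $X_\mu$, such that on each class the map
$x\mapsto\xi(x)=(\xi(x_1),\ldots,\xi(x_d))$ is injective and the labels $w_{\mu,1},\ldots,w_{\mu,d}$ are constant.
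Let $J_\mu\subset[d]$ be the set of positions with a charged label.
Let $s_\mu\in R_d$ be the tensor with the factor $s_j$ where the label is $p_j$, $j\in[k]$,
and with the factor $1$ outside $J_\mu$.

For tuples $\xi$ of nodes with these labels, the vectors $\psi_\xi=\bigotimes_i\psi_{\xi_i}$ form an
orthonormal basis of the range of $\rho^{\otimes d}(s_\mu)$ in $\ell_2(Y^d)$.
Let $Q_\mu$ be the orthogonal projection onto the closed span of the $\psi_{\xi(x)}$, $x\in X_\mu$.
Define $T_\mu=T_\mu Q_\mu$ by
$$
   T_\mu\psi_{\xi(x)}=\gamma(x_1)\otimes\cdots\otimes\gamma(x_d)\qquad\mbox{ for } x\in X_\mu .
$$
Then the row $T=(T_\mu)_\mu$ and the projections $Q=\bigoplus_\mu Q_\mu$ and $P=\rho(p)^{\otimes d}$
are finite matrices of operators on $\ell_2(Y^d)$. The Riesz basis property gives
\begin{equation}
\label{eq:riesz}
   T=PTQ,\qquad \|T\psi\|\ge\eta\|Q\psi\|,\qquad \|T^*\psi'\|\ge\eta\|P\psi'\|
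\end{equation}
for some $\eta>0$ and all vectors $\psi,\psi'$.

\medskip
We first separate the vectors $v_\xi$ from the arcs that join them. By construction,
\begin{equation}
\label{eq:split}
   \gamma(x)=\alpha(x)\,v_{\xi(x)}+\sum_{m\ge0}\zeta_m(x)\,o_m,
   \qquad 0\le\zeta_m(x)\le2^{-m}(\gamma(x),o_0),
\end{equation}
where $\alpha$ is real and bounded. Define $D_\mu=D_\mu Q_\mu$ by
$D_\mu\psi_{\xi(x)}=\prod_i\alpha(x_i)\,\psi_{\xi(x)}$, and let $W_\mu=\bigotimes_i\rho(w_{\mu,i})$.

\begin{lemma}
\label{lem:arcs}
The operator $T_\mu-W_\mu D_\mu$ is a norm convergent sum of operators
\begin{equation}
\label{eq:term}
   \psi\mapsto\Big(\bigotimes_{i\in J}o_{m_i}\Big)\otimes\Big(\bigotimes_{j\notin J}\rho(w_{\mu,j})\Big)Z\psi ,
\end{equation}
where $\emptyset\ne J\subset[d]$, and where $Z=ZQ_\mu$ is bounded and of the form
$Z\psi_\xi=z(\xi)\bigotimes_{j\notin J}\psi_{\xi_j}$, with scalars $z(\xi)$.
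\end{lemma}

\begin{proof}
Expanding~\eqref{eq:split} gives one term~\eqref{eq:term} for each $J\neq\emptyset$ and $(m_i)_{i\in J}$, with
$$
   z(\xi(x))=\prod_{i\in J}\zeta_{m_i}(x_i)\prod_{j\notin J}\alpha(x_j)\qquad\mbox{ for } x\in X_\mu,
$$
and with $z=0$ at all other tuples. Splitting $\xi=(\xi_J,\xi_{J^c})$, we have
\begin{equation}
\label{eq:normZ}
   \|Z\|^2=\sup_{\xi_{J^c}}\sum_{\xi_J}z(\xi)^2 .
\end{equation}
Since $\gamma$ is Lipschitz, each unit interval is covered by a bounded number of intervals
on which $(\gamma(x),\gamma(x'))\ge1/2$, where $x'$ is the centre.
Test the Riesz basis against the unit vectors with factors $o_0$ at the positions in $J$
and such factors $\gamma(x')$ elsewhere. Bessel's inequality shows that
$$
   \sum_{x}\prod_{i\in J}(\gamma(x_i),o_0)^2
$$
is uniformly bounded, when $x\in X$ runs over the points with prescribed nodes $\xi(x_j)$, $j\notin J$.
By~\eqref{eq:split} and~\eqref{eq:normZ}, we get $\|Z\|=O(\prod_{i\in J}2^{-m_i})$, which is summable.
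\end{proof}

Next we show that the choice of $X$ cannot adapt to most of the $n$ copies of $G$ on the cube $Y_n$.
By a {\em family} we mean a sequence $f=(f_n)_{n\in\N}$ of complex functions $f_n(c,y)$
of $c\in C_n^d$ and $y\in Y_n^d$.
We write $\E_i$ for the average over $y_i\in Y_n$, and $\E_J=\prod_{i\in J}\E_i$.
The averages over all of $y$ and all of $c$ are $\E_y$ and $\E_c$.

\begin{definition}
A family $f$ is {\em admissible}, with bound $\kappa>0$, if for all $n$ and $i\in[d]$
the function $f_n/\kappa$ is a convex combination of products $f'f''$,
where $|f'|,|f''|\le1$, where $f'$ does not depend on $y_i$, and where $f''$ does not depend on $c_i$.
\end{definition}

The admissible families form a $*$-algebra. It is invariant under each $\E_j$.
Indeed, $\E_i(f'f'')=f'\,\E_if''$, and for $j\ne i$ the average over $y_j$ is a convex combination
of products of the same kind.

Given $\mu$, a pair $(c,y)$ defines a tuple of nodes, with entries $(w_{\mu,i},c_i)$ for $i\in J_\mu$
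and $(w_{\mu,i},y_i)$ for $i\notin J_\mu$. The diagonal entries of $Q_\mu$ and $D_\mu$ at this tuple
define families $\chi_\mu$ and $\alpha_\mu$.
They are admissible, since they are bounded and depend, for each $i$, on at most one of $c_i$ and $y_i$.
Let $\cF$ be the smallest unital $*$-algebra that contains them and is invariant under all $\E_i$.
It has countable dimension, and it consists of admissible families.

For $f\in\cF$ and $a\in A^d$, we write $g_a=\bigotimes_ig_{a_i}$, and we define the {\em test vector}
$$
   \Phi(f\otimes g_a)(y)=f_n(c,y)\prod_{i=1}^d\varphi_{c_i,a_i}(y_i)\qquad\mbox{ for } y\in Y_n^d,
$$
extended by zero to $Y^d$. It depends on $n$ and $c$, and its norm is at most $\sup|f|$.
We extend $\Phi$ linearly to $\mathcal D=\cF\otimes{\rm span}\{g_a:a\in A^d\}$.
For vectors or scalars depending on $n$ and $c$, we write $\Psi\approx\Psi'$
if $\E_c\|\Psi-\Psi'\|^2\to0$ as $n\to\infty$.

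\begin{lemma}
\label{lem:test}
For $f,\tilde f\in\cF$ and $a,\tilde a\in A^d$, the following relations hold.
\begin{itemize}
\item[(a)]
$(\Phi(f\otimes g_a),\Phi(\tilde f\otimes g_{\tilde a}))\approx\delta_{a\tilde a}\,\E_y\big(f\overline{\tilde f}\big)$.
\item[(b)]
$\rho(r)^{(i)}\Phi(f\otimes g_a)\approx\Phi(\E_if\otimes r^{(i)}g_a)$ for all $r\in I$ and $i\in[d]$.
\item[(c)]
$Q_\mu\Phi(f\otimes g_a)\approx\Phi(\chi_\mu\E_{J_\mu}f\otimes s_\mu g_a)$,
and likewise for $D_\mu$ and $\alpha_\mu$.
\item[(d)]
$O\Phi(f\otimes g_a)\approx0$ and $O^*\Phi(f\otimes g_a)\approx0$ for each entry $O$ of $T_\mu-W_\mu D_\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $n$ be so large that $a,\tilde a\in A_n^d$. If $f$ has the bound $\kappa$, then
\begin{equation}
\label{eq:walsh}
   \E_c\sum_{(c',a')\ne(c_i,a_i)}\E_y\Big|\E_i\big(f\,y_i(c_i,a_i)\,y_i(c',a')\big)\Big|^2\le\frac{2\kappa^2}{n},
\end{equation}
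where $(c',a')$ runs over $C_n\times A_n$. By convexity, it suffices to check this for $\kappa=1$ and $f=f'f''$.
Fix all variables except $c_i$ and $y_i$, and take $f'$ out of the average.
What remains are Fourier--Walsh coefficients of degree two of the single function $f''$ on $Y_n$.
Each occurs at most twice as $(c_i,c',a')$ varies.
So~\eqref{eq:walsh} follows from Bessel's inequality and $|C_n|=n$.

\smallskip
(a) For $a=\tilde a$ we have equality. If $a_i\ne\tilde a_i$, then we use the term
$(c',a')=(c_i,\tilde a_i)$ in~\eqref{eq:walsh}, for the family $f\overline{\tilde f}$.

\smallskip
(b) Let $\Pi$ be the projection onto the closed span of all $\varphi_{c',a'}$.
The left hand side of~\eqref{eq:walsh} equals
$\E_c\|\Pi^{(i)}\Phi(f\otimes g_a)-\Phi(\E_if\otimes g_a)\|^2$.
Moreover, $\rho(r)=\rho(r)\Pi$, and
$$
   \rho(r)^{(i)}\Phi(\E_if\otimes g_a)=\Phi(\E_if\otimes r^{(i)}g_a)
$$
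as soon as $A_n$ contains the support of $rg_{a_i}$.

\smallskip
(c) We have $Q_\mu=Q_\mu\rho^{\otimes d}(s_\mu)$. By (b), we may therefore assume that
\begin{equation}
\label{eq:reduce}
   f=\E_{J_\mu}f\quad\mbox{ and }\quad g_a=s_\mu g_a .
\end{equation}
Identify each node with its second entry. Let $u_j=\delta_{c_j}\in\ell_2(C)$ for $j\in J_\mu$,
and let $u_j=\varphi_{c_j,a_j}\in\ell_2(Y)$ for $j\notin J_\mu$. Then
\begin{equation}
\label{eq:expand}
   \Phi(f\otimes g_a)=\sum_\xi f(c,\xi)\,u_1(\xi_1)\cdots u_d(\xi_d)\,\psi_\xi ,
\end{equation}
where $f(c,\xi)$ is the value of $f_n$ at $y_j=\xi_j$, $j\notin J_\mu$.
The operators $Q_\mu$ and $D_\mu$ multiply these coefficients by $\chi_\mu$ and $\alpha_\mu$.

\smallskip
(d) By Lemma~\ref{lem:arcs}, it suffices to treat one term~\eqref{eq:term}. Fix $i\in J$.
The adjoint of an entry of this term begins by pairing the $i$-th factor with a fixed vector of $\ell_2(Y)$.
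The norm of the restriction of that vector to $Y_n$ tends to zero. This proves the second relation.

For the first one, we may again assume~\eqref{eq:reduce}. By~\eqref{eq:expand},
$$
   \|Z\Phi(f\otimes g_a)\|^2=\sum_{\xi_{J^c}}\prod_{j\notin J}u_j(\xi_j)^2\,
   \Big|\sum_{\xi_J}z(\xi)f(c,\xi)\prod_{j\in J}u_j(\xi_j)\Big|^2 .
$$
By convexity, it suffices to bound the right hand side for $f=f'f''$,
with the variables $y_j$, $j\in J_\mu$, frozen at arbitrary values.
Fix $\xi_{J^c}$ and all $c_j$ with $j\ne i$. As $c_i$ varies, the vectors $u_i$ are orthonormal.
So the vectors $f'\bigotimes_{j\in J}u_j$ are orthogonal, with norms at most one.
The vector $zf''$ does not depend on $c_i$, and its norm is at most $\|Z\|$, by~\eqref{eq:normZ}.
Hence the sum over $c_i$ of the squared inner sums is at most $\|Z\|^2$.
The outer weights do not depend on $c_i$ and add up to one. This gives
$\E_c\|Z\Phi(f\otimes g_a)\|^2\le\kappa^2\|Z\|^2/n$.
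\end{proof}

Now we pass to a limit. Since $\cF$ and $I$ have countable dimension,
Lemma~\ref{lem:test} reduces by linearity to countably many relations,
with squared errors $\Delta_l(n,c)$, $l\in\N$.
Choose $c=c(n)$ to minimise $\sum_l2^{-l}\min(1,\Delta_l(n,c))$.
The mean of this sum over $c$ tends to zero, and so every error tends to zero along $c(n)$.
By a diagonal argument, we pass to a subsequence on which $\E_yf_n(c(n),y)$ converges for all $f\in\cF$.

Let $\cL$ be the separable Hilbert space obtained from $\cF$ with the seminorm $\lim_n(\E_y|f_n|^2)^{1/2}$.
The elements of $\cF$ act boundedly on $\cL$ by multiplication.
The $\E_i$ act as commuting orthogonal projections, and $\E_{[d]}$ is the projection of rank one onto the constants.
Let $\cA$ be the $C^*$-algebra on $\cL\otimes G^{\otimes d}$ generated by
\begin{equation}
\label{eq:gen}
   f\otimes1\quad(f\in\cF)\qquad\mbox{ and }\qquad \E_i\otimes r^{(i)}\quad(r\in I,\ i\in[d]).
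\end{equation}

\begin{lemma}
\label{lem:ideal}
For each $i\in[d]$, there is a $*$-endomorphism $\pi_i$ of $\cA$ that annihilates the generators
$\E_i\otimes r^{(i)}$ and fixes the other generators.
The ideal $\cJ=\bigcap_i\ker\pi_i$ is contained in $\cK(\cL)\otimes\cI^{\otimes d}$,
and the map $K_0(\cJ)\to K_0(\cA)$ is injective.
\end{lemma}

\begin{proof}
The subspace on which the $i$-th factor of $G^{\otimes d}$ is $g_*$ reduces $\cA$.
We obtain $\pi_i$ by restricting to it and then tensoring with the identity in that factor.
The $\pi_i$ are commuting idempotents. So $\pi_i$ restricts to an idempotent endomorphism of
$\bigcap_{j<i}\ker\pi_j$, and $d$ applications of (K1) give the injectivity.

The ideal $\cJ$ is the range of the bounded linear projection $\prod_i(1-\pi_i)$.
Hence it is the closed span of those words in the generators~\eqref{eq:gen} in which every $i\in[d]$ occurs.
Such a word has the form $O\otimes r_1\otimes\cdots\otimes r_d$ with $r_i\in I$,
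where $O$ is a product of multiplications and averages that contains every $\E_i$.

Consider the same product $O$ on $Y_n^d$, with the uniform probability measure.
The modulus of its integral kernel is at most a constant, independent of $n$, times the kernel of $\E_{[d]}$,
which equals $1$. So its Hilbert--Schmidt norm is bounded in $n$.
A finite system in $\cF$ that is orthonormal in $\cL$ is asymptotically orthonormal on $Y_n^d$.
Therefore the same bound holds on $\cL$, and $O$ is compact.
\end{proof}

\begin{theorem}
\label{thm:index}
If $\cH_K^{\otimes d}$ has a complete determining sequence,
then~\eqref{eq:cong} holds for some $B\subset[k]^d$.
\end{theorem}

\begin{proof}
In the entries of $P$, $Q$ and $(W_\mu D_\mu)_\mu$, make the substitutions
$$
   \rho(r)^{(i)}\mapsto\E_i\otimes r^{(i)}\quad(r\in I),\qquad
   Q_\mu\mapsto\chi_\mu\E_{J_\mu}\otimes s_\mu,\qquad
   D_\mu\mapsto\alpha_\mu\E_{J_\mu}\otimes s_\mu .
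$$
This gives matrices $P_\infty$, $Q_\infty$ and $T_\infty$ over $\cA$.
The substitutions respect adjoints, because $\chi_\mu$ and $\alpha_\mu$ commute with $\E_{J_\mu}$.
The matrices $P_\infty$ and $Q_\infty$ are diagonal projections.

By Lemma~\ref{lem:test}, for every column $u$ with entries in $\mathcal D$ we have
$$
   \|\Phi u\|\to\|u\|\qquad\mbox{ and }\qquad\|T\Phi u-\Phi T_\infty u\|\to0 .
$$
The same holds for $T^*$, $P$ and $Q$, with the limits $T_\infty^*$, $P_\infty$ and $Q_\infty$.
All these limits preserve columns over $\mathcal D$, which are dense.
Hence~\eqref{eq:riesz} holds for $T_\infty$, $P_\infty$ and $Q_\infty$.
The matrix $U=T_\infty(T_\infty^*T_\infty+1-Q_\infty)^{-1/2}$ over $\cA$ then satisfies
$U^*U=Q_\infty$ and $UU^*=P_\infty$. Thus
\begin{equation}
\label{eq:classes}
   [P_\infty]=[Q_\infty]\qquad\mbox{ in } K_0(\cA).
\end{equation}

Each diagonal entry of these two projections has the form $\chi\E_J\otimes s$ with $\chi\in\cF$,
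where $s$ has one of the factors $s_0,\ldots,s_k$ at each position in $J$, and the factor $1$ elsewhere.
Apply $\prod_i(1-(\pi_i)_*)$ to~\eqref{eq:classes}.
An entry with $J\ne[d]$ is fixed by $\pi_i$ for $i\notin J$, and so its class disappears.
An entry with $J=[d]$ lies in $\cJ$, and so its class is unchanged.
By Lemma~\ref{lem:ideal}, the remaining identity holds in $K_0(\cJ)$,
and hence in $K_0(\cK(\cL)\otimes\cI^{\otimes d})$.

If $J_\mu=[d]$, then the labels of $X_\mu$ are $p_{b_1},\ldots,p_{b_d}$ for some $b=b(\mu)\in[k]^d$.
In this case, $\chi_\mu$ and $\alpha_\mu$ do not depend on $y$.
So they act on $\cL$ as scalars, and $\chi_\mu$ acts as $0$ or $1$.
Let $\Lambda$ be the set of those $\mu$ with $J_\mu=[d]$ for which it acts as $1$.
Since $\E_{[d]}$ has rank one, (K2) and Lemma~\ref{lem:K} give
$$
   \sum_{\mu\in\Lambda}\sigma_{b(\mu)}=(\sigma_1+\cdots+\sigma_k+h\sigma_0)^d=1 .
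$$

Suppose that two distinct elements of $\Lambda$ had the same tuple $b$.
Their diagonal entries in $Q_\infty$ would be equal and non-zero,
and their columns in $T_\infty$ would be scalar multiples of one column.
Then $T_\infty$ would not be injective on the range of $Q_\infty$, contrary to~\eqref{eq:riesz}.
So the tuples $b(\mu)$, $\mu\in\Lambda$, are distinct, and they form the required set $B$.
\end{proof}

We can now identify all possible sets of dimensions.

\begin{theorem}
\label{thm:main}
A set $S\subset\N$ equals $S(K)$ for some $K\in\pd(\R)$ if and only if it is closed under addition.
In this case, $K$ can be chosen infinitely differentiable, with $K(x,x)=1$, and with the following properties.
\begin{itemize}
\item[(a)]
For every $d\in\N$, the norm of $f\in\cH_K^{\otimes d}$ is equivalent to the $\ell_2$-norm
of its samples on $\Z^d$.
\item[(b)]
For $d\in S$, there is a determining sequence $X\subset\Z^d$ for which~\eqref{eq:st} holds
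on all of $\cH_K^{\otimes d}$.
\item[(c)]
For $d\notin S$ and every determining sequence $X\subset\R^d$, the space $\cH_{K^{\otimes d},X}$
on which~\eqref{eq:st} holds has infinite codimension in $\cH_K^{\otimes d}$.
\end{itemize}
\end{theorem}

\begin{proof}
The condition is necessary by Lemma~\ref{lem:add}.
Conversely, the kernel of Theorem~\ref{thm:exist} satisfies (a) and (b),
and $S(K)\subset S$ by Theorem~\ref{thm:index} and Lemma~\ref{lem:arith}.
A determining sequence remains determining, if we add a point whose kernel function lies outside its closed span.
A sequence of finite codimension could thus be completed in finitely many steps, which proves (c).
\end{proof}

\begin{corollary}
For every $n\ge2$, there are smooth kernels $K\in\pd(\R)$ with $K(x,x)=1$
whose tensor powers have complete determining sequences
\begin{itemize}
\item[(a)] exactly in the dimensions divisible by $n$;
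\item[(b)] exactly in the dimensions $d\ge n$;
\item[(c)] exactly in the dimensions $d\ge n$ other than $2n-1$. \qed
\end{itemize}
\end{corollary}

The second example of the abstract is the semigroup generated by $3$ and $5$.

%--------------------------------------------------------------------
\section{Conclusion and Future Work}
%--------------------------------------------------------------------
For positive definite kernels, the product construction of~\cite{IO} accounts for every implication
between the dimensions in which a tensor power has a complete determining sequence.
Irregular samples can succeed where all tensor grids fail, and success in a long run of consecutive dimensions
does not guarantee success in the next one.
Smoothness, normalisation and the stability of redundant sampling do not change this.
Our kernels are not translation invariant, and we have not estimated their Riesz constants.
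We do not know which semigroups occur for translation invariant kernels,
and in particular whether the even numbers are among them.

\end{document}
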